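# On the Tractability of Neurosymbolic Gradients with First-Order Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic neurosymbolic models are trained on the gradient of a weighted model count, which is NP-hard to approximate. Maene, Derkinderen, and De Raedt showed that this gradient becomes tractable as the neural network converges, but their method tolerates only an error rate of about $1/n$ on $n$ concepts. We prove that an error rate of $1/\mathrm{polylog}(n)$ suffices for all first-order knowledge, and more generally for all knowledge expressed by constant-depth circuits, when the concepts are uniformly random. For calibrated or suitably smoothed predictions, we sample weighted models and approximate the weighted model count and its logarithmic gradient in polynomial time. The algorithm needs no SAT oracle and no bound on degree or treewidth. When each label depends on boundedly many concepts, a calibrated network needs only a small constant error rate. The proof rests on a new switching lemma for pairs of inputs with equal outputs. Under a standard cryptographic assumption, the tolerable error rate at depth $d$ is $(\log n)^{-\Theta(d)}$, and it falls to $n^{-1+o(1)}$ once parity gates are allowed.

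## 1 Introduction

A probabilistic neurosymbolic model uses a neural network to predict concepts, and logical knowledge to connect those concepts to the observed labels (Manhaeve et al., 2018; Xu et al., 2018). Its likelihood is a weighted model count (WMC). Every training step therefore involves a problem that is intractable in the worst case.

Maene et al. (2024) pointed out that training does not present worst-case weights. Once the network is good enough, sampling from its predictions often gives a model of the formula, and gradients become easy to estimate. They also found that this happens very late, because the fraction of misclassified concepts must shrink like $1/n$. For everything before that point they resort to a SAT oracle, and they leave first-order knowledge open. This raises the question we study: *how accurate must the network be before gradients become tractable?*

In Section 3, we state our answer. If the labels are computed from uniformly random concepts by a circuit of depth $d$, an error rate of $(\log n)^{-O(d)}$ suffices. The network may then be wrong on $n/\mathrm{polylog}(n)$ concepts of every example, and the WMC may be as small as $\exp(-n/\mathrm{polylog}(n))$. The result covers every fixed set of first-order queries over arbitrary background relations.

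Sections 4 to 6 contain the three steps of the proof. In Section 4, we show that on a random subcube, any two inputs with the same labels differ in small blocks that can be exchanged independently. In Section 5, we transfer this property to pairs of weighted models. In Section 6, we turn it into a Markov chain sampler that accesses the knowledge only by evaluating it.

Finally, Section 7 gives conditional lower bounds. They show that the exponent must grow linearly with the depth. They also show that with parity gates, the $1/n$ barrier of Maene et al. essentially holds for every efficient algorithm.

## 2 Weighted Model Counting with Noisy Concepts

The *knowledge* is a function $f=(f_1,\dots,f_m):\{0,1\}^n\to\{0,1\}^m$. Unless stated otherwise, it is computed by a circuit of size $s$ and depth at most $d$, where $d\ge2$. The circuit has AND and OR gates of unbounded fan-in and negations at the inputs.

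A training example has hidden *concepts* $X$, uniform in $\{0,1\}^n$, and observed *labels* $y=f(X)$. The network outputs weights $w_i\in[1/R,1-1/R]$. They define the product distribution $P_w$ with $P_w(x_i=1)=w_i$. An algorithm sees $f$, $y$ and $w$, but not $X$.

**Definition 2.1.** Let $\phi$ be the formula $f(x)=y$. Its *weighted model count* is
$$\mathrm{WMC}(\phi;w)=\sum_{x:\,f(x)=y}P_w(x).$$
For $0\le j\le m$, let $\mu_j$ be $P_w$ conditioned on the first $j$ labels. The *weighted model distribution* is $\mu=\mu_m$.

Differentiating gives the identity behind the WeightME estimator of Maene et al. (2024):
$$\frac{\partial\log \mathrm{WMC}(\phi;w)}{\partial w_i}=\frac{\mu(x_i=1)-w_i}{w_i(1-w_i)}.\tag{1}$$

**Example 1.** Fix some first-order formulas, a finite domain, and any known background relations. Let the concepts be the ground atoms of the remaining relations, and let the labels be the truth values of the ground instances of the formulas. Quantifiers become AND and OR gates. So $f$ has constant depth and size polynomial in the domain.

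Each concept is predicted from its own input, such as an image. We therefore assume that the pairs $(X_i,w_i)$ are independent. Let $r_i$ be the weight of the wrong value of concept $i$ divided by the weight of its true value.

**Definition 2.2.** The network is *$\epsilon$-accurate* if it meets one of the following conditions.

- It is *calibrated*: for all $i$, $\Pr(X_i=1\mid w_i)=w_i$ and $\mathbb E\min(w_i,1-w_i)\le\epsilon$.
- It is *cautious*: for all $i$, $\mathbb E[r_i\mid X_i]\le\epsilon$.

The second condition needs no calibration. Take any classifier with error at most $\epsilon^2/4$ on each class, and give its prediction odds $2/\epsilon$. Then $\mathbb E[r_i\mid X_i]\le \epsilon/2+\epsilon/2$, so the smoothed classifier is cautious.

We write $x\oplus K$ for $x$ with the variables in $K$ flipped, and $\Delta(x,x')$ for the set of variables on which $x$ and $x'$ differ. The subcube $Q(z,U)$ consists of the points that agree with $z$ outside its set $U$ of *free* variables. A *$p$-random set* contains each variable independently with probability $p$. A *$p$-random subcube* is $Q(z,U)$ with $z$ uniform and $U$ an independent $p$-random set. Logarithms have base two, and arithmetic on weights has unit cost.

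## 3 Tractability from Accuracy

**Definition 3.1.** An algorithm *solves* the instance $(f,y,w)$ *to precision $\delta$* if it does all of the following.

1. It samples from a distribution within total variation distance $\delta$ of $\mu$.
2. With probability at least $1-\delta$, it computes $\mathrm{WMC}(\phi;w)$ up to a factor $1\pm\delta$.
3. With probability at least $1-\delta$, it computes every entry of $\nabla_w\log\mathrm{WMC}(\phi;w)$ up to $\pm\delta$.

Throughout, $N=\max(n,m,s,R,1/\delta)$. Either form of $\epsilon$-accuracy forces $R\ge1/\epsilon$, so $N\ge 1/\epsilon$. The following is our main result.

**Theorem 3.2.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Suppose that the network is $\epsilon$-accurate with*
$$\epsilon\le (C\log N)^{-9(d+1)},$$
*and that $R\le\epsilon^{-a}$. Then the algorithm runs in time $N^{O(a)}$. With probability at least $1-\delta$ over $(X,w)$, it solves the instance to precision $\delta$.*

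For local knowledge, the error rate need not decrease with $n$ at all.

**Theorem 3.3.** *Suppose that every $f_j$ has a decision tree of depth at most $k$, where $k\ge1$, and that the network is calibrated with $\epsilon\le(256k)^{-2}$. Then the same guarantee holds with running time $R^{O(k+\log N)}$. This is polynomial for constant $k$ and $R$.*

Both theorems are proved at the end of Section 6. We note four consequences.

1. **First-order knowledge.** In Example 1, the gradient takes time polynomial in the domain size once the error rate is a small enough inverse polylogarithm. Every ground atom may have its own weight. In the worst case, approximation is NP-hard already for the sentence that says that a unary relation is an independent set of a background graph (Roth, 1996).
2. **WeightME without an oracle.** Maene et al. obtain a relative error guarantee when $|\mu(x_i=1)-w_i|\ge\lambda$ for a constant $\lambda$. By (1), precision $\delta$ gives relative error $O(\delta/\lambda)$ for both $\partial\log\mathrm{WMC}/\partial w_i$ and $\partial\mathrm{WMC}/\partial w_i$. In our setting the guarantee thus needs no SAT calls, and $\lambda$ may be inverse polynomial.
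3. **Concept supervision.** Suppose that one classifier is shared by all concepts, and that it can be trained to error $\epsilon$ from $\mathrm{poly}(1/\epsilon)$ labelled inputs. At constant depth and polynomial size, $\mathrm{polylog}(n)$ concept labels in total then suffice to enter the tractable region.
4. **Inversion.** Every function with polynomial-size, constant-depth circuits can be inverted in polynomial time on a uniform input, given a copy of that input with independent bit flips at a small enough inverse polylogarithmic rate. Without the copy, such functions are believed to include one-way functions (Applebaum et al., 2006).

## 4 From Circuits to Small Blocks

Two models of $\phi$ can differ in many variables. We would like to move from one to the other in small steps. We also want the steps to be independent, so that any subset of them again gives a model.

**Example 2.** Let $f(x)=x_1\wedge x_2$. The inputs $10$ and $01$ have the same label. Flipping the first variable is harmless for $10$, but it changes the label of $01$. So the two variables have to be exchanged together.

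The next definition describes a procedure that finds such a block. Let $f_{<j}=(f_1,\dots,f_{j-1})$, and add a dummy output $f_{m+1}=0$. We write $(x_A,z)$ for $z$ with the variables in $A$ overwritten by their values in $x$.

**Definition 4.1.** Let $Q$ be a subcube, $1\le j\le m+1$, and $S\subseteq[n]$. A *$(j,S)$-splitting tree* on $Q$ is a decision tree whose input is a pair $x,x'\in Q$. Each node reads a free variable $i$ and branches on $(x_i,x_i')$. For every input, the set $A$ of variables read must satisfy:

- **(S1)** $A$ contains all free variables in $S$.
- **(S2)** $f_j(x_A,z)=f_j(x)$ and $f_j(x'_A,z)=f_j(x')$ for all $z\in Q$.
- **(S3)** If $f_{<j}(x)=f_{<j}(x')$, then $f_{<j}(x_A,z)=f_{<j}(x'_A,z)$ for all $z\in Q$.

The subcube is *$(L,T)$-split* if, for all $j$ and $S$, it has a $(j,S)$-splitting tree of depth at most $L|S|+T$.

Property (S3) is the essential one. It says that the two patterns on $A$ are interchangeable, whatever happens in the rest of the subcube. Property (S2) will let us add the labels one at a time.

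Being $(L,T)$-split is inherited by subcubes, since we can delete the nodes that read fixed variables. Taking $S=\emptyset$ and $x=x'$ shows that on an $(L,T)$-split subcube, each $f_j$ has an ordinary decision tree of depth at most $T$.

**Theorem 4.2.** *There is an absolute constant $C_1$ such that the following holds. Let $0<\gamma\le1/8$, let $L=1+\lceil\log N/\log(1/\gamma)\rceil$, and let $p\le\gamma^8/(C_1\log N)^d$. For every integer $T\ge0$, a $p$-random subcube fails to be $(L,T)$-split with probability at most $N^{C_1}\gamma^T$.*

*Proof.* See Appendix A.1. ∎

The classical switching lemma makes each output simple. That does not suffice here, because a system of simple equations can still be hard to solve. Theorem 4.2 controls how the outputs interact, for all pairs of points in the subcube at once.

## 5 From Random Subcubes to Weighted Models

The set on which two weighted models differ is not $p$-random. It depends on the knowledge and on the errors of the network. We show that it has a weaker property that is still enough.

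**Definition 5.1.** Let $Y$ be a uniform point. A random set $U$ is *$(M,q)$-spread given $Y$* if $\Pr(S\subseteq U\mid Y)\le M(Y)\,q^{|S|}$ for all $S\subseteq[n]$.

In the next lemma, $x$ is drawn from $\mu_j$, and the probabilities also average over the instance.

**Lemma 5.2.** *Let $0\le j\le m$.*

1. *If the network is calibrated, let $Y$ be a fresh sample from $P_w$. Then $Y$ is uniform, and $\Delta(x,Y)$ is $(1,2\epsilon)$-spread given $Y$.*
2. *If the network is cautious and $\epsilon$ is as in Theorem 3.2, let $Y=X$. Then $\Delta(x,Y)$ is $(M,2\epsilon^{1/4})$-spread given $Y$, where $M$ does not depend on $j$ and $\mathbb E M^2\le N^{O(1)}$.*

*Proof.* In the calibrated case, $X$ has law $P_w$ given $w$. So $\mu_j$ is the law of $X$ given $w$ and the first $j$ labels, and $x$ also has law $P_w$ given $w$. It follows that the pairs $(x_i,Y_i)$ are independent. Each $Y_i$ is uniform because $\mathbb E w_i=1/2$, and
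$$\Pr(x_i\ne Y_i\mid Y_i)=2\,\mathbb E[w_i(1-w_i)]\le2\epsilon .$$
The cautious case is proved in Appendix A.2. ∎

The theorem of Park and Pham (2024) implies that a spread set avoids any increasing event that a slightly denser random set avoids. Failing to be split is such an event. This leads to the property that our sampler uses.

**Definition 5.3.** A satisfiable instance $(f,y,w)$ is *$(p,L,T,\eta)$-good* if the following holds for all $0\le i,j\le m$. Draw $x\sim\mu_i$, $x'\sim\mu_j$ and a $p$-random set $W$ independently. Then $Q(x,\Delta(x,x')\cup W)$ is $(L,T)$-split with probability at least $1-\eta$.

**Theorem 5.4.** *Fix a constant $c$. With probability at least $1-\delta$ over $(X,w)$, the instance is $(p,L,T,N^{-c})$-good, where $L\ge 2$ and*

1. *$p=\epsilon^{1/8}$ and $L+T=O(\log N/\log(1/\epsilon))$, under the assumptions of Theorem 3.2;*
2. *$p=\sqrt\epsilon$ and $2k\le L+T=O(k+\log N)$, under the assumptions of Theorem 3.3.*

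*Proof.* See Appendix A.3. ∎

## 6 Weighted Model Sampling without a SAT Oracle

The sampler starts from $P_w$ and enforces the labels one at a time. It introduces label $j$ gradually, through the distributions
$$\nu_{j,\ell}(x)\;\propto\;P_w(x)\cdot\mathbb 1[f_{<j}(x)=y_{<j}]\cdot2^{-\ell\,\mathbb 1[f_j(x)\ne y_j]},\qquad \ell=0,1,\dots,I.\tag{2}$$
Thus $\nu_{j,0}=\mu_{j-1}$, and $\nu_{j,I}$ is close to $\mu_j$ for large $I$. For each of these distributions we run a Markov chain, starting from the sample obtained for the previous one.

### 6.1 The Markov chain

Fix $\nu=\nu_{j,\ell}$ and put $t=L+T$. Two points $u$ and $u\oplus K$, with $1\le |K|\le t$, form a *minimal move* if the following holds for some $e\in\{j-1,j\}$. Both points satisfy the first $e$ labels, and no $u\oplus K'$ with $\emptyset\ne K'\subsetneq K$ does.

Trying all sets $K$ would take time $n^t$. A random subcube lets us do better. Appendix A.4 gives a randomized search that returns a list $\Gamma(u)$ of at most $\Lambda$ points of a subcube $Q$. If $Q$ is split, the list is likely to contain all minimal moves from $u$ in $Q$. One step of the chain from $u$ is as follows.

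1. With probability $1/2$, stay at $u$.
2. Otherwise, draw a $p$-random set $U$ and a seed for the search, and let $Q=Q(u,U)$.
3. Choose one of $\Lambda$ list positions uniformly. Suppose that it holds a point $u'\in\Gamma(u)$, and that $u\in\Gamma(u')$ for the same seed. Then move to $u'$ with probability $\min(1,\nu(u')/\nu(u))$. In all other cases, stay at $u$.

For each fixed set $U$ and seed, the proposals are symmetric. So the chain is lazy and reversible with respect to $\nu$.

**Theorem 6.1.** *There is an absolute constant $c$ such that the following holds. Let the instance be $(p,L,T,N^{-c})$-good, and let $t=L+T$. Let $2\le b\le t$ bound the decision tree depth of every $f_j$ on every $(L,T)$-split subcube. Then the instance can be solved to precision $\delta$ in time $N^{O(1)}(Rb/p)^{O(t)}$.*

*Proof.* Exchanging the blocks of two independent samples connects them by small steps, and it preserves their joint distribution. We deduce that the chain mixes quickly from any starting distribution with bounded density. The distributions (2) supply such starting distributions. The details are in Appendix A.4. ∎

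### 6.2 Proof of the main theorems

Apply Theorem 5.4 with the constant $c$ of Theorem 6.1.

For Theorem 3.2, take $b=t=O(\log N/\log(1/\epsilon))$. When $C$ is large, both $b$ and $1/p$ are at most $1/\epsilon$. Also $a\ge1$, because $R\ge1/\epsilon$. Hence $(Rb/p)^{O(t)}=\epsilon^{-O(at)}=N^{O(a)}$.

For Theorem 3.3, take $b=\max(2,k)$. Both $b$ and $1/p$ are at most $R$, and $t=O(k+\log N)$. ∎

## 7 The Limits of Tractability

Can the accuracy requirement be removed, or the class of circuits enlarged? We assume that there is an injective one-way function in $\mathrm{NC}^0$, meaning that each of its output bits depends on a constant number of input bits. Applebaum et al. (2006) obtain such functions from standard cryptographic assumptions.

**Theorem 7.1.** *Suppose that there is an injective one-way function in $\mathrm{NC}^0$. Consider the calibrated network that reports each concept correctly with probability $1-\epsilon$ and gives its report weight $1-\epsilon$. In each of the following cases, no algorithm with running time $\mathrm{poly}(N)$ achieves item 1 or item 3 of Definition 3.1 with probability $1-\delta$ over the instance.*

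1. *The knowledge has polynomial size and constant depth $d\ge6$, and $\epsilon=(\log n)^{5-d}$.*
2. *The knowledge has polynomial size and constant depth, it may use parity gates, and $\epsilon=n^{-1+\alpha}$ for a constant $0<\alpha<1$.*

*Proof.* See Appendix A.5. ∎

Together, Theorems 3.2 and 7.1 place the onset of tractability at error rate $(\log n)^{-\Theta(d)}$. They also explain the barrier found by Maene et al. (2024). It is nearly optimal for general knowledge, but first-order logic cannot express the wide parities that enforce it.

## 8 Related work

**Neurosymbolic inference.** Maene et al. (2024) introduced tractability during training and analysed it for interpretation sampling. Practical approximations include those of van Krieken et al. (2023) and Badreddine et al. (2026), and Seibt et al. (2026) train directly from posterior inference. Lifted inference is efficient for restricted first-order fragments, while weights that differ between ground atoms make even simple sentences hard (Gribkoff et al., 2014). We allow all first-order formulas and make assumptions on the data instead.

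**Inference with strong local evidence.** The closest algorithmic results that we know of rely on a sparse or random constraint graph. Moitra (2019) samples posteriors of bounded-degree CNF observations in the local lemma regime. Helmuth et al. (2021) treat sparse Ising models with strong random fields. Minimum-weight decoding of general LDPC codes at low noise was recently shown to take linear expected time (arXiv:2612.37329). Bogdanov and Qiao (2009) invert local functions on random graphs, with sufficiently many outputs, from a string correlated with the input. We are not aware of an earlier result for arbitrary constant-depth circuits, even for finding a single model.

**Techniques.** We use the multi-switching lemma of Håstad (2014), in the multi-output form of Bene Watts et al. (2019). Our Lemma A.1 adapts the encoding argument of Razborov (1995) to pairs of inputs. The link between spread distributions and thresholds is due to Frankston et al. (2021) and Park and Pham (2024). Exchanging parts of two independent samples goes back to Jerrum and Sinclair (1989) and van den Berg (1993). Huang et al. (2024) developed the combination of weak Poincaré inequalities with annealing. Our search builds certificates from disjoint sensitive blocks, as in Nisan (1991). The lower bound hides bits in parities, a standard defence against noisy leakage (Chari et al., 1999).

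## 9 Limitations

Our results are asymptotic. We have not optimized the constants, and the algorithm is not practical as analysed. The theorems concern each gradient computation at an accurate network. They do not show that training converges or that it preserves accuracy. An overconfident network is covered only after smoothing, and the gradient is then taken at the smoothed weights.

We assume independent, uniform Boolean concepts. Some assumption on their distribution is necessary. To see this, give each concept prior probability $1-2^{-1/r}$, and apply a one-way function to the ORs of disjoint groups of $r$ concepts. A network that always outputs the prior is calibrated with error $O(1/r)$, and yet finding a model inverts the function.

## 10 Conclusion

For first-order knowledge over uniformly random concepts, gradient estimation becomes tractable at an inverse polylogarithmic error rate, long before the network is likely to predict a model on its own. The reason is that the models close to an accurate prediction differ in small, independent blocks. Open problems include the exact exponent in $(\log n)^{-\Theta(d)}$, overconfident weights, and dependent or categorical concepts.

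## A Proofs

The proofs of the upper bounds use three published results.

**Multi-switching lemma** (Bene Watts et al., 2019, Lemma 14). Let $f$ have $m$ outputs, size $s$ and depth $d$. Let $k\ge1$ be an integer, and let $p=1/(m^{1/k}\,O(\log s)^{d-1})$. For every $t$, the following holds on a $p$-random subcube with probability at least $1-s2^{-t}$. There is a decision tree of depth at most $2t$ such that, at each of its leaves, every $f_j$ has a decision tree of depth at most $k$.

**Kahn–Kalai theorem** (Park and Pham, 2024, Theorem 1.1). There is an absolute constant $C_2$ with the following property. Let $\mathcal F$ be an increasing family of subsets of a finite set, whose minimal members have size at most $\ell$, where $\ell\ge2$. Suppose that a $p$-random set lies in $\mathcal F$ with probability at most $1/2$, and let $q\le p/(C_2\log\ell)$. Then there is a family $\mathcal G$ such that each member of $\mathcal F$ contains a member of $\mathcal G$, and $\sum_{G\in\mathcal G}q^{|G|}\le1/2$.

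**Harris's inequality** (Harris, 1960). For independent real random variables, a bounded nondecreasing function and a bounded nonincreasing function have covariance at most zero.

### A.1 Theorem 4.2

Call a subcube $Q$ *$(h,k)$-shallow* if for every $j\le m+1$ it has a decision tree $\Theta_j$ of depth at most $h$ with the following property. At each leaf, $f_j$ is constant and all outputs have decision trees of depth at most $k$.

**Lemma A.1.** *Let $Q$ be $(h,k)$-shallow. Let $Y$ be uniform in $Q$, and let $U$ be a random set of free variables of $Q$ with $\Pr(S\subseteq U\mid Y)\le q^{|S|}$ for all $S$. Suppose that $32kq\le\rho\le1/2$, that $\rho^{L-1}\le1/(8n)$, and that $T\ge2h$. Then $Q'=Q(Y,U)$ fails to be $(L,T)$-split with probability at most*
$$4(m+1)\,16^h\rho^{\,T-2h}.$$

*Proof.* Fix $j$ and $S$. We build a splitting tree in two phases.

*First phase.* Read the variables of $S$ that are free in $Q$. Then run $\Theta_j$ on $x$ and on $x'$, always reading both values of a queried variable. This phase does not depend on $(Y,U)$. It has depth at most $|S|+2h$, and hence at most $4^{|S|+2h}$ outcomes. It ensures (S1) and (S2).

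Fix one outcome. For each $i<j$, it gives a tree of depth at most $k$ for $f_i$ at the leaf of $\Theta_j$ reached by $x$, and another at the leaf reached by $x'$.

*Second phase.* Let $A$ be the set read so far. Consider an index $i<j$, a branch of the first tree for $f_i$ that is consistent with $x_A$, and a branch of the second that is consistent with $x'_A$. Suppose that the two branches have different outputs and do not contradict each other outside $A$. We call the conjunction of their literals outside $A$ a *conflict*. A conflict has at most $2k$ literals. List the conflicts in an order that depends only on the answers so far. A point $z\in Q$ satisfies some conflict exactly when $f_{<j}(x_A,z)\ne f_{<j}(x'_A,z)$.

In each round, take the first conflict that is consistent with the fixed variables of $Q'$.

- If there is none, stop. The conclusion of (S3) holds on $Q'$.
- If it has no variable in $U$, stop. Every point of $Q'$ satisfies it, so $x$ and $x'$ follow the two branches and $f_i(x)\ne f_i(x')$. Then (S3) holds vacuously.
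- Otherwise, read all its variables in $U$, update the list, and continue.

After deleting the reads of variables that are fixed in $Q'$, we have a $(j,S)$-splitting tree on $Q'$.

*Length of the second phase.* Suppose that for some sequence of answers, the second phase has read a set $V\subseteq U$ of exactly $\ell$ variables at the end of a round. Define a point $H\in Q'$ as follows. Outside $V$ it equals $Y$. On the variables read in each round, it takes the values demanded by the conflict of that round. This is well defined because the rounds read disjoint sets.

In each round, the chosen conflict is the first one in the list that $H$ satisfies. Indeed, $H$ satisfies it, and every earlier conflict is false throughout $Q'$. We can therefore recover $V$ from $H$, round by round, given three items for each variable read. These are its position in the conflict, whether it ends the round, and the pair of answers. There are at most $(16k)^\ell$ such records. Given $H$ and $V$, there are $2^\ell$ choices for $Y$.

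Let $\mathcal V(Y)$ be the family of all sets $V$ of size $\ell$ that arise in this way for the given $Y$ and some $U$. We have shown that $\mathbb E|\mathcal V(Y)|\le(32k)^\ell$. The probability that $U$ contains a member of $\mathcal V(Y)$ is thus at most $(32kq)^\ell\le\rho^\ell$. Summing over lengths, the second phase has depth at least $\ell$ with probability at most $2\rho^\ell$.

*Union bound.* The tree has depth at most $L|S|+T$ unless some second phase is deeper than $(L-1)|S|+T-2h$. Sum over $j$, over the sets $S$ of each size $\sigma$, and over the outcomes of the first phase. The failure probability is at most
$$(m+1)\sum_{\sigma\ge0}n^\sigma4^{\sigma+2h}\cdot2\rho^{(L-1)\sigma+T-2h}\le4(m+1)16^h\rho^{T-2h}.\qquad∎$$

*Proof of Theorem 4.2.* We may assume $T\ge1$. Let $k=\lceil\log N\rceil$, so that $m^{1/k}\le2$. We restrict three times in succession, with rates
$$p_0=\tfrac12(C_0\log N)^{-(d-1)},\qquad p_1=\gamma^4/16,\qquad p_2=\gamma^4/(32k),$$
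where $C_0$ is large enough for the multi-switching lemma. For large $C_1$ we have $p\le p_0p_1p_2$. Since being split is inherited by subcubes, it suffices to treat the rate $p_0p_1p_2$.

After the first restriction, let $h_0$ be the least depth of a tree at whose leaves all outputs have decision trees of depth at most $k$. The multi-switching lemma gives $\Pr(h_0>2t)\le s2^{-t}$. Since $1.2^2<2$, it follows that $\mathbb E\,1.2^{h_0}=O(s)$. Let $\Theta_j$ be this tree followed by the trees for $f_j$. It has depth at most $h_1=h_0+k$, and we may assume that no branch repeats a variable.

Now apply the second restriction. A branch of length $e\le h_1$ survives with at least $u$ free variables with probability at most
$$\binom eu p_1^u\Big(\frac{1+p_1}2\Big)^{e-u}\le2^{-e}\binom{h_1}u(2p_1)^u(1+p_1)^{h_1}\le2^{-e}\,\gamma^{4u}\,1.2^{h_1}.$$
The last step uses $\binom{h_1}u\le8^u(9/8)^{h_1}$ and $p_1\le1/16$. The numbers $2^{-e}$ sum to one over the branches. Take $u=\lceil T/4\rceil$, sum over $j$, and average over the first restriction. Except with probability $N^{O(1)}\gamma^T$, the resulting subcube is $(h,k)$-shallow with $h\le T/4$.

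For the third restriction, apply Lemma A.1 with $q=p_2$ and $\rho=\gamma^4$. We have $\rho^{L-1}\le N^{-4}\le1/(8n)$. The failure probability is at most $4(m+1)2^T\gamma^{2T}\le4(m+1)\gamma^T$. ∎

### A.2 Lemma 5.2, the cautious case

Here and in Appendix A.3, we set
$$\gamma=\epsilon^{1/576},\qquad p_*=\gamma^8/(C_1\log N)^d,$$
and take $L$ as in Theorem 4.2. Note that $\epsilon^{1/8}=\gamma^8\epsilon^{1/9}$. For large $C$, the assumption of Theorem 3.2 therefore gives
$$\gamma\le\tfrac18,\qquad4\epsilon^{1/8}\le\frac{p_*}{C_2\log N},\qquad 2\sqrt\epsilon\le p_*,\qquad L\sqrt\epsilon\le\tfrac12.\tag{3}$$

Fix $X$ and $j$. Call a set $D$ *valid* if $X\oplus D$ satisfies the first $j$ labels. Write $r(D)=\prod_{i\in D}r_i$ and $Z=\sum_{D\text{ valid}}r(D)$. For valid $D$, the probability that $\Delta(x,X)=D$ is
$$\pi(D)=\mathbb E[\,r(D)/Z\mid X\,].$$
For other sets, $\pi(D)=0$.

*Removing a block.* Suppose that $K\subseteq D$ and that both $D$ and $D\setminus K$ are valid. Condition on the $r_i$ outside $K$. As functions of the others, $r(K)$ is nondecreasing and $1/Z$ is nonincreasing. Harris's inequality gives
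$$\pi(D)\le\epsilon^{|K|}\,\pi(D\setminus K).\tag{4}$$

*Comparison with a random set.* Let $\theta=\sqrt\epsilon$, and define
$$\Psi(U)=\sum_{D\subseteq U}\pi(D)\,\theta^{-|D|}.$$
Write $\mathbb E_\theta$ for the expectation over a $\theta$-random set $U$. Then
$$\mathbb E_\theta\Psi=1,\qquad\Pr(S\subseteq\Delta(x,X)\mid X)\le\mathbb E_\theta\big[\Psi(U)\,\mathbb 1[S\subseteq U]\big].\tag{5}$$

Let $T(U)$ be the least integer $T\ge 0$ for which $Q(X,U)$ is $(L,T)$-split. It is at most $n$, and it is nondecreasing in $U$. We claim that for all $V\subseteq U$,
$$\Psi(U)\le(1+\theta)^{L|V|+T(U)}\,\Psi(U\setminus V)\le2^{|V|+T(U)}\,\Psi(U\setminus V).\tag{6}$$

To see this, take a valid $D\subseteq U$, and run the $(j+1,V)$-splitting tree of $Q(X,U)$ on $(X,X\oplus D)$. Let $K$ be the set of variables of $D$ that it reads. By (S3), $D\setminus K$ is valid. By (S1), it lies in $U\setminus V$. The leaf determines $K$, so the map $D\mapsto D\setminus K$ is injective on the sets that reach a given leaf. By (4), these sets contribute at most $\theta^{|K|}\Psi(U\setminus V)$ to $\Psi(U)$.

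With $X$ fixed, the tree is binary, and at each node exactly one answer adds a variable to $K$. So the sum of $\theta^{|K|}$ over its leaves is at most $(1+\theta)^{\text{depth}}$. This proves the first inequality of (6). The second follows from $L\theta\le1/2$.

Now define
$$\widetilde\Psi(U)=2^{|U|}\min_{U'\subseteq U}2^{-|U'|}\Psi(U').$$
By (6), $\widetilde\Psi(U)\le\Psi(U)\le2^{T(U)}\widetilde\Psi(U)$. Moreover, $2^{-|U|}\widetilde\Psi(U)$ is nonincreasing. Weighting the $\theta$-random distribution by $2^{|U|}$ and normalizing gives the $\theta'$-random distribution, where $\theta'=2\theta/(1+\theta)$. So for every nondecreasing $F\ge0$, Harris's inequality gives
$$\mathbb E_\theta[\widetilde\Psi F]\le\mathbb E_\theta[\widetilde\Psi]\;\mathbb E_{\theta'}[F]\le\mathbb E_{\theta'}[F].$$
Take $F(U)=2^{T(U)}\mathbb 1[S\subseteq U]$. Then (5) and the Cauchy–Schwarz inequality yield
$$\Pr(S\subseteq\Delta(x,X)\mid X)\le M(X)\,(2\theta)^{|S|/2},\qquad M(X)^2=\mathbb E_{\theta'}4^{T(U)}.$$
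We have $\sqrt{2\theta}\le2\epsilon^{1/4}$, and $M$ does not depend on $j$. Finally, $\theta'\le p_*$ by (3), so Theorem 4.2 gives
$$\mathbb E M^2\le1+\sum_{T\ge0}4^{T+1}N^{C_1}8^{-T}=N^{O(1)}.\qquad∎$$

### A.3 Theorem 5.4

Fix $i$ and $j$. Draw the instance, then $x$, $x'$ and $W$ as in Definition 5.3, and $Y$ as in Lemma 5.2. Let
$$U=\Delta(x,Y)\cup\Delta(x',Y)\cup W.$$
The subcube in Definition 5.3 lies inside $Q(Y,U)$, so it suffices to show that $Q(Y,U)$ is split.

Both difference sets are $(M,q_0)$-spread given $Y$, with $M$ and $q_0$ as in Lemma 5.2. If their union contains $S$, then $S$ has a partition with one part in each of them. There are $2^{|S|}$ partitions. Each has a part of size at least $|S|/2$, so it occurs with conditional probability at most $Mq_0^{|S|/2}$. Summing also over the part of $S$ covered by the independent set $W$, we find that $U$ is $(M,\,2\sqrt{q_0}+p)$-spread given $Y$.

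*Part 2.* Here $U$ is $(1,4\sqrt\epsilon)$-spread, and the whole cube is $(k,k)$-shallow. Since $128k\sqrt\epsilon\le1/2$, Lemma A.1 applies with $\rho=1/2$ and $L=1+\lceil\log 8n\rceil$. For $T\ge2k$, the failure probability is at most
$$4(m+1)\,2^{6k-T}.\tag{7}$$

*Part 1.* For both kinds of network, $U$ is $(M,q)$-spread with $q=4\epsilon^{1/8}$ and $\mathbb EM^2\le N^{O(1)}$. Let $\mathcal B_Y$ be the increasing family of sets $V$ for which $Q(Y,V)$ is not $(L,T)$-split. Let $\beta=\beta(Y)$ be the probability that a $p_*$-random set lies in $\mathcal B_Y$. We claim that
$$\Pr(U\in\mathcal B_Y\mid Y)\le2M(Y)\,\beta(Y).\tag{8}$$

If $\beta=0$, the family is empty. If $\beta>1/2$, the claim holds because $M\ge1$. Otherwise, take $g=\lfloor1/(2\beta)\rfloor\ge1/(4\beta)$ disjoint copies of $[n]$. Let $\mathcal F$ consist of the sets whose intersection with some copy lies in $\mathcal B_Y$. Its probability at rate $p_*$ is at most $1/2$, and its minimal members have size at most $N$.

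By (3) and the Kahn–Kalai theorem, $\mathcal F$ has a cover $\mathcal G$ with $\sum_{G\in\mathcal G} q^{|G|}\le1/2$. In particular, $\emptyset\notin\mathcal G$. The members of $\mathcal G$ inside a copy cover that copy of $\mathcal B_Y$. For some copy, their total weight is at most $1/(2g)\le2\beta$. A union bound over these members proves (8).

By (8), the Cauchy–Schwarz inequality and Theorem 4.2, the failure probability is at most
$$2(\mathbb EM^2)^{1/2}(\mathbb E\beta)^{1/2}\le N^{O(1)}\gamma^{T/2}.\tag{9}$$

*Conclusion.* Choose $T$ so that (7) or (9) is at most $\delta N^{-c}/(m+1)^2$. This gives the stated bounds on $L+T$, where we use $N\ge1/\epsilon$ to absorb rounding. Markov's inequality over the instance and a union bound over $(i,j)$ complete the proof. ∎

### A.4 Theorem 6.1

Put $\eta=N^{-c}$, and say *split* for $(L,T)$-split. In Steps 1 to 4, fix $\nu=\nu_{j,\ell}$. Its last factor in (2) equals $2^{-\ell}+(1-2^{-\ell})\mathbb 1[f_j(x)=y_j]$. So $\nu$ is a mixture of $\mu_{j-1}$ and $\mu_j$, and the guarantee of Definition 5.3 also holds for independent $x,x'\sim\nu$.

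**Step 1: listing the minimal moves.** Let $\Lambda=2nb^{2t}$. We describe a search that takes time $N^{O(1)}b^{O(t)}$ and returns at most $\Lambda$ distinct points. If $Q$ is split, then with probability at least $3/4$ the result contains every minimal move from $u$ in $Q$.

A *certificate* for $f_i$ at $z\in Q$ is a set $J$ of free variables such that $f_i(z')=f_i(z)$ for all $z'\in Q$ that agree with $z$ on $J$. To find one, start with $J=\emptyset$ and repeat the following at most $b$ times.

1. Draw $O(2^b\log\Lambda)$ uniform points of $Q$ that agree with $z$ on $J$. If none changes $f_i$, stop.
2. Take a point $z'$ that does. Reset its variables to those of $z$, one at a time, for as long as some reset keeps $f_i(z')\ne f_i(z)$.
3. Add $\Delta(z,z')$ to $J$.

Suppose that $Q$ is split, so that $f_i$ has a tree of depth at most $b$ on $Q$. At the final $z'$, flipping any single variable of $\Delta(z,z')$ changes $f_i$. So the branch of $z'$ reads all these variables, and there are at most $b$ of them. The sets added to $J$ are disjoint, and the branch of $z$ must meet each of them. So $b+1$ such sets cannot exist, and after $b$ repetitions $J$ is a certificate. While $J$ is not a certificate, at least a $2^{-b}$ fraction of the candidate points change $f_i$. We thus obtain a certificate of size at most $b^2$, except with probability $1/(4\Lambda)$. If a size bound fails, which can happen only when $Q$ is not split, we use $J=\emptyset$.

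The search tries each $e\in\{j-1,j\}$ for which $u$ satisfies the first $e$ labels, and each free variable $v$. It starts from $K=\{v\}$. If $u\oplus K$ satisfies the first $e$ labels, it outputs this point. Otherwise, if $|K|<t$, it finds a certificate $J$ at $u\oplus K$ for one of these labels that is violated. It then recurses on $K\cup\{v'\}$ for every $v'\in J\setminus K$. The search has at most $\Lambda$ nodes.

Let $u\oplus K^*$ be a minimal move in $Q$ for this $e$, and let $\emptyset\ne K\subsetneq K^*$. Then $u\oplus K$ violates one of the first $e$ labels, while $u\oplus K^*$ satisfies them all. So the certificate meets $K^*\setminus K$. By induction, the search finds $u\oplus K^*$ whenever all its certificates are correct.

**Step 2: exchanging blocks.** Fix splitting trees for every split subcube.

**Lemma A.2.** *Let $Q$ be split. There are bijections $\Phi_0,\dots,\Phi_{n+1}$ on pairs of points in $Q\cap\operatorname{supp}\nu$, and a family $\mathcal K$ of at most $(n+1)4^t$ sets of size at most $t$, with the following properties.*

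1. *Each $\Phi_i$ exchanges some variables between $x$ and $x'$, and it preserves $\nu(x)\nu(x')$.*
2. *The first components $z_i$ of $\Phi_i(x,x')$ satisfy $z_0=x$, $z_{n+1}=x'$, and $\Delta(z_i,z_{i+1})\in\mathcal K$.*

*Proof.* We partition $\Delta(x,x')$ into blocks while modifying a working copy of the pair. First run the $(j,\emptyset)$-tree on $(x,x')$. Let $A_0$ be the set that it reads, and let $K_0=A_0\cap\Delta(x,x')$. Overwrite the second point by the first on $K_0$.

For $i=1,2,\dots$, as long as the working points differ, let $v$ be the least variable on which they differ. Order them so that the first has value $0$ at $v$, and run the $(j,\{v\})$-tree. Let $A_i$ be the set that it reads, and let $K_i\ni v$ be the part of $A_i$ on which they differ. Overwrite the second point by the first on $K_i$. Pad the sequence with empty blocks up to $K_n$.

Every block is determined by a leaf of one of $n+1$ trees of depth at most $t$. This defines $\mathcal K$. By (S3), the working points always satisfy the first $j-1$ labels.

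Let $z$ be $x$ with any union of blocks flipped. We claim that $z$ satisfies these labels too. For $i=0,1,\dots$ in turn, overwrite $z$ on $K_i$ by the pattern chosen at step $i$. Just before step $i$, $z$ agrees on $A_i$ with one of the two working points. So by (S3), the overwrite does not change $f_{<j}(z)$. At the end, $z$ equals the common value of the working points, which proves the claim.

For $i\le n$, let $\Phi_i$ exchange $K_1\cup\dots\cup K_i$ between $x$ and $x'$. Let $\Phi_{n+1}(x,x')=(x',x)$, so that $K_0$ is exchanged last. Exchanging variables preserves $P_w(x)P_w(x')$. The blocks $K_1,\dots,K_n$ avoid $A_0$, so by (S2) they do not change $f_j$ at either point. Hence each $\Phi_i$ preserves $\nu(x)\nu(x')$.

It remains to check that $\Phi_i$ is a bijection for $i\le n$. Run the procedure on $\Phi_i(x,x')$. Step $0$ reads the same values as before. Inductively, before step $e\ge 1$, the working pair is the original working pair with some of the blocks $K_e,K_{e+1},\dots$ exchanged. So it has the same least differing variable. Among these blocks only $K_e$ meets $A_e$, and the ordering rule undoes an exchange of $K_e$. The tree therefore reads the same values, and the same pattern is written. We obtain the same blocks, so $\Phi_i$ is an involution. ∎

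**Step 3: variance inside a split subcube.** Let $g$ be a function with values in $[0,2]$. Let $Q$ be split with $\nu(Q)>0$, and let $\nu_Q$ be $\nu$ conditioned on $Q$. Put
$$\omega(z,z')=\min(\nu_Q(z),\nu_Q(z'))\,(g(z)-g(z'))^2.$$
Draw $x,x'\sim\nu_Q$ independently. By Lemma A.2, each $z_i$ has law $\nu_Q$. So $\Pr(z_i=z,\,z_{i+1}=z')\le\min(\nu_Q(z),\nu_Q(z'))$. The Cauchy–Schwarz inequality along $z_0,\dots,z_{n+1}$ gives
$$\operatorname{Var}_{\nu_Q}(g)\le(n+1)^2\sum_{K\in\mathcal K}\sum_{z\in Q}\omega(z,z\oplus K).$$

Consider a term with both points in the support of $\nu$. Let $e=j$ if both points satisfy label $j$, and let $e=j-1$ otherwise. Starting from $z$, repeatedly flip a minimal nonempty subset of the remaining variables of $K$ that preserves the first $e$ labels. This reaches $z\oplus K$ in at most $t$ minimal moves.

Every point $u$ on this path has $\nu(u)\ge R^{-t}\min(\nu(z),\nu(z\oplus K))$. Indeed, each flip changes $P_w$ by a factor of at most $R$, and $u$ can violate label $j$ only if an endpoint does. A given minimal move lies on at most $2^t|\mathcal K|$ paths, because together with $K$ it determines $z$ outside $K$. Applying Cauchy–Schwarz again,
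$$\operatorname{Var}_{\nu_Q}(g)\le(n+1)^3\,t\,(8R)^t\sum_{\{u,u'\}}\omega(u,u'),$$
where the sum runs over the minimal moves in $Q$.

Let $\mathcal E(g)=\frac12\mathbb E(g(u)-g(u'))^2$, where $u\sim\nu$ and $u'$ is one step of the chain from $u$. By Step 1, the two ends of a minimal move list each other with probability at least $1/2$. So given $Q$, the chain makes the transition from $u$ to $u'$ with stationary probability at least $\min(\nu_Q(u),\nu_Q(u'))/(4\Lambda)$. Now let $Q=Q(z,U)$ with $z\sim\nu$ and an independent $p$-random set $U$. Given $Q$, the point $z$ has law $\nu_Q$. We obtain
$$\mathcal V:=\mathbb E\big[\operatorname{Var}_{\nu_Q}(g)\,\mathbb 1[Q\text{ is split}]\big]\le4\Lambda(n+1)^3\,t\,(8R)^t\,\mathcal E(g).\tag{10}$$

**Step 4: the total variance.** Draw $x,x'\sim\nu$ and a $p$-random set $W$ independently. Let $G$ be the event that $Q(x,\Delta(x,x')\cup W)$ is split. Then $\Pr(G)\ge1-\eta$.

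Whenever $Q(x,\Delta(x,x'))$ is split, which includes the event $G$, define $z_0,\dots,z_{n+1}$ by applying Lemma A.2 to this subcube. Exchanging variables does not change the subcube. So each $\Phi_i$ is a measure-preserving bijection on the set of all such pairs. In particular, the probability that $z_i$ is defined and equals $z$ is at most $\nu(z)$.

Let $U_i=\Delta(z_i,z_{i+1})\cup W$ and $Q_i=Q(z_i,U_i)=Q(z_{i+1},U_i)$. On $G$, the subcube $Q_i$ is split. Given $(x,x')$, the law of $U_i$ is pointwise at most $p^{-t}$ times that of a $p$-random set. So on $G$, the laws of $(z_i,U_i)$ and $(z_{i+1},U_i)$ are each at most $p^{-t}$ times the law of $(z,U)$ in (10). With $\bar g$ the mean of $g$ under $\nu_{Q_i}$, we have
$$(g(z_i)-g(z_{i+1}))^2\le2(g(z_i)-\bar g)^2+2(g(z_{i+1})-\bar g)^2 .$$
Therefore $\mathbb E[(g(z_i)-g(z_{i+1}))^2\,\mathbb 1_G]\le4p^{-t}\mathcal V$.

Recall that $\operatorname{Var}_\nu(g)=\frac12\mathbb E(g(x)-g(x'))^2$. The complement of $G$ contributes at most $2\eta$ to this. On $G$, we apply Cauchy–Schwarz along the sequence and then (10). This gives the weak Poincaré inequality
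$$\operatorname{Var}_\nu(g)\le B\,\mathcal E(g)+2\eta,\qquad B=8\Lambda(n+1)^5\,t\,(8R/p)^t.\tag{11}$$

**Step 5: sampling.** For $\ell\ge1$, start the chain for $\nu=\nu_{j,\ell}$ from $\nu_{j,\ell-1}$. By (2), the initial density $g_0=\nu_{j,\ell-1}/\nu$ lies in $[0,2]$, so its variance is at most one. Let $\mathsf P$ be the transition operator. By reversibility, the density after $\tau$ steps is $g_\tau=\mathsf P^\tau g_0$, which also lies in $[0,2]$.

Since the chain is lazy, $\mathsf P$ has spectrum in $[0,1]$. Hence $\operatorname{Var}(g_{\tau+1})\le\operatorname{Var}(g_\tau)-\mathcal E(g_\tau)$. By (11),
$$\operatorname{Var}(g_{\tau+1})-2\eta\le(1-1/B)\big(\operatorname{Var}(g_\tau)-2\eta\big).$$
After $\lceil B\ln(1/\eta)\rceil$ steps, the variance is at most $3\eta$. The total variation distance from $\nu$ is then at most $\sqrt\eta$.

Take $I=\lceil n\log R+\log(1/\eta)\rceil$. The formula has a model, and every point has weight at least $R^{-n}$. So $\nu_{j,I}$ violates label $j$ with probability at most $2^{-I}R^n\le\eta$. It is therefore within distance $\eta$ of $\mu_j$, which is the starting distribution for the next label. The sampler reports failure if its point violates label $j$ at this stage.

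Markov kernels do not increase total variation distance, so the errors of the stages add up. We can thus sample every $\nu_{j,\ell}$, and $\mu$, with error at most
$$\zeta=m(I+1)\sqrt\eta.$$
We have $I=O(N^2+c\log N)$. So a large enough absolute constant $c$ ensures $\zeta\le\delta/(100\,mIR)$. This proves item 1 of Definition 3.1.

**Step 6: the count and the gradient.** Let $Z_{j,\ell}$ be the normalizing constant in (2). Then $Z_{1,0}=1$, and we set $Z_{m+1,0}=\mathrm{WMC}(\phi;w)$. We have
$$\frac{Z_{j,\ell+1}}{Z_{j,\ell}}=\mathbb E_{\nu_{j,\ell}}\big[2^{-\mathbb 1[f_j(x)\ne y_j]}\big]\in[\tfrac12,1],\qquad\frac{Z_{j+1,0}}{Z_{j,I}}\in[1-\eta,1].$$
By Hoeffding's inequality, $N^{O(1)}$ runs of the sampler estimate all $mI$ ratios of the first kind up to $\pm\delta/(16mI)$, with probability at least $1-\delta$. Their product is within a factor $1\pm\delta$ of the WMC. This proves item 2.

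In the same way, we estimate all marginals of $\mu$ up to $\pm\delta/(2R)$. Since $w_i(1-w_i)\ge1/(2R)$, equation (1) gives item 3. The total running time is $N^{O(1)}b^{O(t)}B=N^{O(1)}(Rb/p)^{O(t)}$. ∎

### A.5 Theorem 7.1

Let $F$ be an injective one-way function in $\mathrm{NC}^0$ on $\kappa$ bits, and fix $i\le\kappa$. Take $\kappa$ groups of $r$ concepts and one extra concept $x_0$, so that $n=\kappa r+1$. Let $u\in\{0,1\}^\kappa$ be the vector of parities of the groups. The labels are $F(u)$ and $x_0\oplus u_i$.

In case 1, let $r=\lfloor\log\kappa\rfloor^{d-3}$. The parity of $r$ bits and its negation have circuits of depth $d-2$ and size $\mathrm{poly}(\kappa)$ (Håstad, 1987). Each label depends on a constant number of parities, so the knowledge has depth at most $d$. Here $\epsilon r=\Omega(\log^2\kappa)$.

In case 2, let $r=\kappa^{\lceil2/\alpha\rceil}$ and use parity gates. Here $\epsilon r=n^\alpha r/n\ge\kappa/2$.

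Given the reports on a group, its parity has bias $(1-2\epsilon)^r$. So in both cases, up to total variation distance $\kappa e^{-2\epsilon r}=\kappa^{-\omega(1)}$, the vector $u$ and the reports on the groups are independent and uniform.

Since $F$ is injective, every model has the true value of $x_0$. A model sample therefore reveals this value. So does the partial derivative for $x_0$ up to an error below one, because by (1) it equals either $1/w_0$ or $-1/(1-w_0)$. An algorithm for item 1 or item 3 thus finds $x_0$, and hence $u_i$, except with probability $2\delta$.

Now suppose that we are given only $F(u)$, for a uniform $u$. Choose all reports and the last label uniformly at random, and define $x_0$ as the parity of that label and $u_i$. Apart from the negligible error above, this simulation differs from a real instance in one respect. The report on $x_0$ is wrong with probability $1/2$ instead of $\epsilon$. This raises the probability of any event by a factor of at most $1/(2\epsilon)$.

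Take $\delta=\epsilon/(8\kappa)$, so that $N=\mathrm{poly}(\kappa)$. We recover $u_i$ in polynomial time, except with probability $1/(8\kappa)+\kappa^{-\omega(1)}$. Repeating this for every $i$ inverts $F$ with probability at least $3/4$ for large $\kappa$, a contradiction. ∎
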